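# AN EXACT ARCSINE LAW, AND UNIVERSALITY OF RANDOM MIXING AT HIGH PRIVACY, FOR CONCATENATED MULTI-PARTY DATA RELEASE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several parties hold different attributes of the same individuals. They share random coins but do not communicate. Each publishes differentially private columns, which are concatenated and used without joint decoding. For pure ε-differential privacy with ε ≤ 1/2 and entries in [−1,1], the optimal worst-case bias of the cross-party second moments, over all mechanisms and sample sizes, is exactly 0.2105…. Random mixing followed by taking signs approaches this value. The proof shows that Borell's Gaussian noise stability inequality holds on the discrete cube, with no error term, for every ½-private function.

For finite alphabets with probabilities bounded below, the law of a released row under any mechanism is approximated, as ε → 0, by random mixing followed by local post-processing. As a consequence, the best common factor by which two parties can preserve bounded cross moments tends to the reciprocal of Grothendieck's constant. In the finite setting, continuous learners that do not depend on ε recover exactly the continuous functions of the pairwise marginals. These include least squares but, already with three parties, not logistic regression.

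## BACKGROUND

**[0001]** Wu, Yang, Yao, Sun, Liu, Weinberger and Wang (UAI 2022; WO 2023/096571) proposed that parties multiply their columns by a shared random sign matrix, add noise, and publish the results side by side. Ordinary least squares is consistent on the joined table with no de-biasing. They named classification as a possible extension.

**[0002]** Their construction raises a general question: how faithful can a table be when its columns are privatized separately? Mixing is one of many possible mechanisms, since each party may compute any private function of all its rows. This paper proves limits that hold for all such mechanisms and shows that mixing meets them.

## BRIEF DESCRIPTION OF THE RESULTS

**[0003]** Theorem 1 gives the exact optimal bias for bounded tables when ε ≤ 1/2. Theorem 2 is the noise stability inequality behind it.

**[0004]** Theorem 3 shows that mixing is universal as ε → 0, for finite alphabets with probabilities bounded below. Theorems 4 and 5 apply it to Grothendieck's constant and to learning.

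## DETAILED DESCRIPTION

**[0005] Notation.** There are $m\ge2$ parties. Party $j$ holds a table $D^j$ with $n$ rows, and the rows of $[D^1,\dots,D^m]$ are i.i.d. from $P$. A *release* uses shared randomness $B$, independent of the data. Party $j$ computes $k$ rows from $D^j$, $B$ and its own coins. The outputs are concatenated into $D^{\rm pub}$. The law of a uniformly chosen row of $D^{\rm pub}$ is denoted $\tilde P$.

**[0006] Privacy constraint.** A release is $(\varepsilon,\delta)$-*private* if, for every value of $B$, each party's map $\mathcal M$ satisfies
$$\mathbb P[\mathcal M(D^j)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D'^j)\in S]+\delta$$
for all events $S$ and all tables differing in one row. The term ε-*private* means $\delta=0$. A function $f:\Omega^n\to[0,1]$ is ε-private if outputting a bit of mean $f(x)$ is ε-private.

**[0007] Utility target.** In the *bounded setting*, all attributes lie in $[-1,1]$, and the release has one column in $[-1,1]$ for each attribute. Write
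$$C_{ab}(P)=\mathbb E_P[x_ax_b],\qquad \tilde C_{ab}(P)=\mathbb E_{\tilde P}[x_ax_b].$$
A *cross pair* consists of two attributes $a,b$ held by different parties. The limits below concern the table as published. They do not restrict an analyst who decodes it jointly with knowledge of ε.

**[0008]** Two published results are used.

**Lemma 1** (Dwork, McSherry, Nissim and Smith, 2006). *If changing one row moves a vector by at most $s$ in $\ell_1$, then adding independent Laplace noise of scale $s/\varepsilon$ to its coordinates is ε-private.*

**Lemma 2** (invariance principle; Mossel, O'Donnell and Oleszkiewicz, 2010, in the Lipschitz form of Isaksson and Mossel, arXiv:0903.3362, Section 3). *Fix $\alpha,\gamma,\eta\in(0,1)$ and a Lipschitz function $\Psi:\mathbb R^L\to\mathbb R$. There is $\nu>0$ with the following property.*

*Let $\xi_1,\dots,\xi_n$ be centered i.i.d. vectors defined on independent copies of a finite space whose atoms have probability at least α. Let $G_1,\dots,G_n$ be centered i.i.d. Gaussian vectors with the same covariance. Let $Q$ be $\mathbb R^L$-valued and affine in each of its $n$ vector arguments. Suppose each coordinate of $Q(\xi_1,\dots,\xi_n)$ lies in $[0,1]$ and has all influences $\mathbb E\operatorname{Var}_{\xi_i}$ at most ν. Then*
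$$|\mathbb E\Psi(Q((1-\gamma)\xi))-\mathbb E\Psi(Q((1-\gamma)G))|\le\eta .$$

**[0009] Mixing releases.** In a *mixing release*, party $j$ encodes each row separately as a bounded vector, obtaining a matrix $E^j$. It forms $AE^j+R^j$, where $A$ is a shared sign matrix and $R^j$ is noise calibrated by Lemma 1. It then builds its columns from this matrix and $B$. This is the mechanism of Wu et al. with Laplace noise, a local encoding and local post-processing.

**[0010] First algorithm: sign mixing.** Party $j$ independently rounds each entry to $\pm1$, preserving its mean, to obtain $E^j$. The matrix $A$ has $k=\lfloor n^{1/4}\rfloor$ rows of independent uniform signs. The noise scale is $2kd_j/\varepsilon$, where $d_j$ is the party's number of attributes. The party publishes $\operatorname{sign}(AE^j+R^j)$. By Lemma 1 this is ε-private.

**Theorem 1 (arcsine law).** *Work in the bounded setting. For a cross pair $a,b$, let $P_\rho$ make $x_a,x_b$ uniform signs with correlation ρ, and make all other attributes zero.*

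1. *If $\varepsilon\le1/2$, every $(\varepsilon,\delta)$-private release, for every $n$ and $k$, satisfies*
$$|\tilde C_{ab}(P_\rho)-\tilde C_{ab}(P_0)|\le(1+4\delta)^2\,\tfrac2\pi\arcsin|\rho| .$$
2. *For every $\varepsilon>0$ and any two distinct attributes, the empirical second moment of the sign mixing table converges in probability to $\frac2\pi\arcsin C_{ab}(P)$ as $n\to\infty$, uniformly in $P$.*
3. *For every $0<\varepsilon\le1/2$, with the infimum over all $n$, $k$ and ε-private releases,*
$$\inf\ \sup_P\ \max_{\text{cross pairs}}|\tilde C_{ab}(P)-C_{ab}(P)|=\sqrt{1-\tfrac4{\pi^2}}-\tfrac2\pi\arccos\tfrac2\pi=0.2105\ldots$$

The optimum is therefore the same at $\varepsilon=1/2$ as at any smaller ε. Some restriction on ε is necessary. Randomized response gives correlation $\rho\tanh^2(\varepsilon/2)$, which exceeds the bound in part 1 for small ρ once $\varepsilon\ge2.19$.

**[0011]** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I(p)=\varphi(\Phi^{-1}(p))$. The function $I$ is concave, with $I''=-1/I$. Hence $I(p)/p$ decreases and $I(p)/(1-p)$ increases.

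Let $\Gamma_r(p)$ be the probability that two standard Gaussians with correlation $r$ are both at most $\Phi^{-1}(p)$. For $f$ on a product space, with Efron–Stein components $f^S$, put $\operatorname{Stab}_\rho f=\sum_S\rho^{|S|}\|f^S\|_2^2$.

**Theorem 2.** *Let $\rho\in[0,1]$.*

1. *Every ½-private $f:\{-1,1\}^n\to[0,1]$ satisfies, under the uniform measure,*
$$\operatorname{Stab}_\rho f\le\Gamma_\rho(\mathbb Ef).$$
2. *On any finite product space and for any $\varepsilon>0$, every ε-private $f$ satisfies $\operatorname{Stab}_\rho f\le\Gamma_{\rho'}(\mathbb Ef)$, where $\rho'=1-(1-\rho)^{\exp(3\varepsilon)}$.*

A private function that takes the value 0 or 1 is constant, so all functions may be assumed to take values in $(0,1)$. The proof uses three lemmas. The central one is Lemma 4, in which privacy of a single coordinate pays for the non-Gaussian behavior of all the others.

**[0012] Gaussian facts.** For a standard Gaussian $G$, put
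$$w(t)=\frac{\varphi(t)}{1-\Phi(t)}=\mathbb E[G\mid G>t],\qquad h(t)=w(t)-t,\qquad y(t)=w(t)h(t).$$
Then $w'=y>0$ and $\operatorname{Var}(G\mid G>t)=1-y>0$. So $w$ increases from $0$ to $\infty$, and $h$ decreases. Consequently
$$\mathbb E(G-t)_+^2=2\int_t^\infty h(s)(1-\Phi(s))\,ds\le2h(t)^2(1-\Phi(t)).$$
This gives Sampford's inequality (1953), in two equivalent forms:
$$1-y\le h^2=y^2/w^2,\qquad 1-th(t)\le2h(t)^2.\tag{1}$$
Multiply the second form at $t$ by $h(-t)$, multiply it at $-t$ by $h(t)$, and add. The result is
$$h(t)h(-t)\ge\tfrac12.\tag{2}$$

**[0013] Lemma 3.** *For $0<p\le1/2$ and $0\le\mu<1$,*
$$\frac12\left(\frac{I(p)}{I(p(1+\mu))}+\frac{I(p)}{I(p(1-\mu))}\right)\le\frac1{1-\mu^2}.$$

*Proof.* Let $q(p)=p(1-p)/I(p)$ and $z=\Phi^{-1}(p)$. Using $I'=-z$ and $z'=1/I$,
$$I^3q''=p(1-p)(1+2z^2)+2(1-2p)zI-2I^2=p(1-p)\bigl(1-2h(z)h(-z)\bigr).$$
By (2), $q$ is concave. Its perspective $H(o)=(1+o)\,q(o/(1+o))$ is then concave too. At the odds $o=p/(1-p)$ it equals $p/I(p)$, so $H$ is also increasing.

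Give the points $p_\pm=p(1\pm\mu)$ the weights $(1\mp\mu)/2$. Since $p\le1-p$, their mean odds satisfy
$$\frac{p(1-p)(1-\mu^2)}{(1-p)^2-p^2\mu^2}\le\frac p{1-p}.$$
Jensen's inequality now gives $\frac{p(1-\mu^2)}2\left(\frac1{I(p_+)}+\frac1{I(p_-)}\right)\le\frac p{I(p)}$. ∎

**[0014]** Put $\operatorname{ent}(\mu)=\frac12[(1+\mu)\ln(1+\mu)+(1-\mu)\ln(1-\mu)]$, so that $\operatorname{ent}''(\mu)=1/(1-\mu^2)$. For $\mu=\tanh\theta$,
$$\operatorname{ent}(\mu)=\theta\mu-\ln\cosh\theta\le\theta^2/2 .$$

**Lemma 4.** *Let $f$ be ½-private on $\{-1,1\}^n$, with mean $p\le1/2$, and let $\mu_i=|\mathbb E[fx_i]|/p$. Then*
$$\Lambda:=2\sum_i\operatorname{ent}(\mu_i)\le(I(p)/p)^2 .$$

*Proof.* Suppose the inequality fails. Then $\Lambda>(2I(1/2))^2=2/\pi$. Flip and permute coordinates so that $\mathbb E[fx_i]\ge0$ for all $i$ and $\mu_1$ is the largest.

*Step 1: replace one bit by a Gaussian.* Write $f=f_0+x_1f_1$, where $f_0,f_1$ do not depend on $x_1$. With $\tau=\tanh(1/4)$, privacy gives $|f_1|\le\tau\min(f_0,1-f_0)$. Thus $\mu_1\le\tau$. Put $\theta_i=\operatorname{artanh}\mu_i$ and $\theta=\theta_1\in(0,1/4]$.

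For an independent standard Gaussian $G$, the function
$$F=f_0+\operatorname{sign}(G)f_1/\tau$$
takes values in $[0,1]$. It satisfies $\mathbb EF=p$, $\mathbb E[Fx_i]=p\mu_i$ for $i\ge2$, and $\mathbb E[FG]=ps$, where $s=\sqrt{2/\pi}\,\mu_1/\tau$. Concavity of tanh gives $\mu_1/\theta\ge4\tau$, so
$$s^2\ge(32/\pi)\theta^2\ge10\,\theta^2.\tag{3}$$

*Step 2: tilt.* Put
$$S=sG+\sum_{i\ge2}\theta_ix_i,\qquad M=s^2+\sum_{i\ge2}\theta_i\mu_i=\mathbb E[FS]/p .$$
Let $\mathbb E_*$ denote expectation under the density $e^S/\mathbb Ee^S$. Under it the coordinates remain independent, $G$ is normal with mean $s$ and variance 1, and $x_i$ has mean $\mu_i$. So $Z=S-M$ is centered, with variance
$$v=s^2+\sum_{i\ge2}v_i,\qquad v_i=\theta_i^2(1-\mu_i^2).$$
Also $\ln\mathbb Ee^S-M=-W/2$, where $W=s^2+2\sum_{i\ge2}\operatorname{ent}(\mu_i)$. By (3),
$$W\ge\Lambda+9\theta^2,\qquad v\ge(1-\mu_1^2)\Lambda\ge e^{-\theta^2}\Lambda>\tfrac12.\tag{4}$$

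Choose $t$ with $w(t)=\sqrt v$. Let $y=y(t)$ and $\psi(x)=\max(x,0)e^{-x}$. Since $0\le F\le1$,
$$py=\mathbb E[F\,(S-M+y)]\le\mathbb E(S-M+y)_+=e^{y-W/2}\,\mathbb E_*\psi(Z+y).\tag{5}$$
Completing the square gives the Gaussian counterpart:
$$\mathbb E\psi(\sqrt vG+y)=y(1-\Phi(t))e^{v/2-y}=\frac{y\,e^{-y^2/(2v)}}{\sqrt{2\pi v}}\ge\frac1{e\sqrt{2\pi v}}.\tag{6}$$
For the last inequality, (1) and $v\ge1/2$ give $1-y\le2y^2$. Hence $y\in[1/2,1]$, and on this interval $ye^{-y^2}\ge1/e$.

*Step 3: compare the two expectations.* The claim is that
$$|\mathbb E_*\psi(Z+y)-\mathbb E\psi(\sqrt vG+y)|\le\frac{1.4\,\theta^2}{\sqrt{2\pi v}}.\tag{7}$$
The Fourier transform of ψ has modulus $1/(1+u^2)$. So the left side is at most
$$\frac1{2\pi}\int\frac{|\chi(u)-e^{-vu^2/2}|}{1+u^2}\,du,\qquad\chi(u)=e^{-s^2u^2/2}\prod_{i\ge2}\chi_i(u),$$
where $\chi_i$ is the characteristic function of $\zeta_i=\theta_i(x_i-\mu_i)$ under $\mathbb E_*$.

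Discard indices with $\theta_i=0$, and put $\sigma_i(u)=\sin^2(\theta_iu)/\theta_i^2\le u^2$. Since $|\chi_i(u)|^2=1-v_i\sigma_i(u)$, both $|\chi_i(u)|$ and $e^{-v_iu^2/2}$ are at most $e^{-v_i\sigma_i(u)/2}$.

*The range $|u|\le1/\theta$.* Direct computation gives
$$|\mathbb E_*\zeta_i^3|=2\theta_i\mu_iv_i\le2\theta^2v_i,\qquad \mathbb E_*\zeta_i^4+3v_i^2=4\theta_i^2v_i .$$
Taylor's theorem therefore yields
$$|\chi_i(u)-e^{-v_iu^2/2}|\le\theta^2v_i\left(\tfrac{|u|^3}3+\tfrac{u^4}6\right)\le\tfrac13\theta^2v_iu^2(1+u^2).$$
In this range $\sigma_i(u)\ge0.7u^2$. By (3), $s^2\ge0.7(s^2+v_i)$ for every $i$. Telescoping the product thus bounds the integrand by $\frac13\theta^2vu^2e^{-0.7vu^2/2}$. The contribution of this range is at most
$$\frac{\theta^2}{3\,(0.7)^{3/2}\sqrt{2\pi v}}\le\frac{0.57\,\theta^2}{\sqrt{2\pi v}}.$$

*The range $|u|>1/\theta$.* Put $v_1=s^2/2$ and $v'=\sum_{i\ge1}v_i\ge v/2$. By convexity of the exponential, both $|\chi(u)|$ and $e^{-vu^2/2}$ are at most
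$$e^{-s^2u^2/4}\sum_{i\ge1}\frac{v_i}{v'}\,e^{-v'\sigma_i(u)/2}.$$
The function $\sigma_i$ has period $\pi/\theta_i\ge\pi/\theta$, and $\sigma_i(u)\ge(2u/\pi)^2$ on the period centered at zero. So the sum over $i$ has integral at most $\pi^{3/2}/\sqrt v$ on any interval of length $\pi/\theta$.

Cover the range by such intervals, starting at $\pm1/\theta$. On the $l$-th interval on either side, (3) gives $e^{-s^2u^2/4}\le e^{-2.5(1+l\pi)^2}$. Also $1/(1+u^2)\le\theta^2$. Counting two functions and two half-lines, the contribution is at most
$$\frac{4\theta^2}{2\pi}\cdot\frac{\pi^{3/2}}{\sqrt v}\sum_{l\ge0}e^{-2.5(1+l\pi)^2}\le\frac{0.74\,\theta^2}{\sqrt{2\pi v}}.$$
This proves (7).

*Step 4: conclude.* Since $1.4e<4$, (5)–(7) give
$$p\le(1-\Phi(t))\,e^{(v-W)/2+4\theta^2}.$$
Define $L$ on $(0,\infty)$ by $L(w(t')^2)=-2\ln(1-\Phi(t'))$ for $t'\in\mathbb R$. Its derivative at $x=w(t')^2$ is $1/y(t')$, so (1) gives $1<L'(x)\le1+1/x$.

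Thus $L(x)-x$ is increasing, with derivative at most $1/x$. Since $\Lambda\le e^{\theta^2}v$, it follows that $L(\Lambda)-\Lambda\le L(v)-v+\theta^2$. Using (4),
$$L\bigl((I(p)/p)^2\bigr)=-2\ln p\ \ge\ L(v)-v+W-8\theta^2\ \ge\ L(v)-v+\Lambda+\theta^2\ \ge\ L(\Lambda).$$
As $L$ is increasing, $\Lambda\le(I(p)/p)^2$, a contradiction. ∎

**[0015]** For a function $g$ with mean $p$, put $\Delta_i=\mathbb E[g\mid x_i]-p$. For $\beta\in[0,1]$, define
$$Q_\beta(g)=2\sum_i\mathbb E\left[\Delta_i^2\int_0^1(1-s)\left(\frac{I(p)}{I(p+s\Delta_i)}\right)^\beta ds\right].$$
A *restriction* of $f$ is obtained by fixing any set of its coordinates.

**Lemma 5.** *Let $\lambda\ge1$. Suppose every restriction $g$ of $f$ satisfies $Q_\beta(g)\le\lambda I(\mathbb Eg)^2$ for all $\beta\in[0,1]$. Then $\operatorname{Stab}_\rho f\le\Gamma_{1-(1-\rho)^\lambda}(\mathbb Ef)$.*

*Proof.* By continuity assume $\rho<1$. Put $z=\Phi^{-1}(p)$ and $\kappa=\sqrt{(1-r)/(1+r)}$. The standard derivatives of the bivariate normal distribution are
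$$\partial_r\Gamma_r(p)=\frac{e^{-z^2/(1+r)}}{2\pi\sqrt{1-r^2}},\qquad\partial_p\Gamma_r(p)=2\Phi(\kappa z).\tag{8}$$
It follows that $\partial_p^2\Gamma_r$ is a positive multiple of $I^{-\beta}$, with $\beta=1-\kappa^2$, and that
$$(1-r)\,\partial_r\Gamma_r=\tfrac12I^2\,\partial_p^2\Gamma_r .$$

Let $J$ contain each coordinate independently with probability $t$. Fix the coordinates in $J$ at random values. Call the restriction $g_t$ and its mean $M_t$. Then $\mathbb EM_t^2=\operatorname{Stab}_tf$. For any set function $U$,
$$\frac d{dt}\mathbb EU(J)=\frac1{1-t}\,\mathbb E\sum_{i\notin J}\bigl(U(J\cup\{i\})-U(J)\bigr).$$
For $0\le t\le\rho$, set $r(t)=1-\left(\frac{1-\rho}{1-t}\right)^\lambda$, so that $r'=-\lambda(1-r)/(1-t)$. Taylor's formula with integral remainder, together with $\mathbb E\Delta_i=0$, gives
$$\frac d{dt}\mathbb E\,\Gamma_{r(t)}(M_t)=\frac1{2(1-t)}\,\mathbb E\Bigl[\partial_p^2\Gamma_{r(t)}(M_t)\bigl(Q_\beta(g_t)-\lambda I(M_t)^2\bigr)\Bigr]\le0 .$$
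At $t=0$ the expectation is $\Gamma_{1-(1-\rho)^\lambda}(\mathbb Ef)$. At $t=\rho$ it is $\mathbb E\Gamma_0(M_\rho)=\operatorname{Stab}_\rho f$. ∎

**[0016]** *Proof of Theorem 2.* Restrictions of a private function are private. So it suffices to bound $Q_\beta(g)$ for private $g$ and apply Lemma 5.

For part 1, replace $g$ by $1-g$ if necessary so that $p\le1/2$. This leaves $Q_\beta$ unchanged. On the cube, $\Delta_i=\pm p\mu_i$ with equal probabilities. Lemma 3, concavity of $x^\beta$, and Lemma 4 give
$$Q_\beta(g)\le2p^2\sum_i\int_0^1\frac{(1-s)\mu_i^2}{1-s^2\mu_i^2}\,ds=2p^2\sum_i\operatorname{ent}(\mu_i)\le I(p)^2 .$$
So $\lambda=1$ works.

For part 2, privacy keeps $p+s\Delta_i$ within a factor $e^\varepsilon$ of $p$, and its complement within a factor $e^\varepsilon$ of $1-p$. The monotonicity facts in [0011] then give
$$e^{-\varepsilon}\le I(p+s\Delta_i)/I(p)\le e^\varepsilon.$$
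Hence $Q_\beta(g)\le e^\varepsilon V(g)$, where $V(g)=\sum_i\mathbb E\Delta_i^2$.

It remains to show $V(g)\le e^{2\varepsilon}I(p)^2$, by induction on $n$. The case $n=0$ is trivial. Put $\bar I=\mathbb EI(p+\Delta_n)$. The degree-one part of $g$ on the first $n-1$ coordinates is the average of the degree-one parts of its restrictions to values of $x_n$. The triangle inequality and induction give
$$V(g)\le\mathbb E\Delta_n^2+e^{2\varepsilon}\bar I^2 .$$
Since $I''=-1/I$, one has $I(p)-\bar I\ge e^{-\varepsilon}\mathbb E\Delta_n^2/(2I(p))$. Also $I(p)+\bar I\ge2e^{-\varepsilon}I(p)$. Multiplying gives $I(p)^2-\bar I^2\ge e^{-2\varepsilon}\mathbb E\Delta_n^2$, which closes the induction. So $\lambda=e^{3\varepsilon}$ works. ∎

**[0017]** *Proof of Theorem 1.* Integrating (8) gives
$$\Gamma_r(p)-p^2\le\frac{\arcsin r}{2\pi}.\tag{9}$$

For part 1, fix $B$ and a row index. The two released entries are conditionally independent given the data. Their conditional means are $2f-1$ and $2g-1$, where $f$ and $g$ are functions of the respective sign columns.

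Put $\delta'=\delta/(e^{1/2}-1)\le2\delta$. Then $(f+\delta')/(1+2\delta')$ is ½-private, and the same holds for $g$. Conditionally on $B$ and the row index, the difference to be bounded is
$$4\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)\hat g(S).$$
Cauchy–Schwarz, Theorem 2(1) and (9) bound its absolute value by $(1+2\delta')^2\frac2\pi\arcsin|\rho|$. Averaging proves part 1.

For part 2, the empirical correlation $\hat C$ of two rounded columns converges to $C_{ab}(P)$ uniformly in $P$. Given the rounded data, the released rows are i.i.d., and the noise is $o_P(\sqrt n)$.

Along any sequence of datasets with $\hat C\to\rho$, the two mixed entries divided by $\sqrt n$ converge to standard Gaussians with correlation ρ. The product of their signs has limiting mean $\frac2\pi\arcsin\rho$, by Sheppard's formula. Compactness of $[-1,1]$ makes the convergence uniform. Averaging over the $k\to\infty$ rows proves part 2.

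For part 3, part 1 gives $\tilde C_{ab}(P_\rho)-\tilde C_{ab}(P_{-\rho})\le\frac4\pi\arcsin\rho$ for $\rho\ge0$. So one of these two distributions has bias at least $\rho-\frac2\pi\arcsin\rho$. This expression is largest at $\rho=\sqrt{1-4/\pi^2}$, where it equals the stated constant. Part 2 gives the matching upper bound. ∎

**[0018]** Theorem 2(2) also treats an arbitrary finite two-party source $P$. Let ρ be its maximal correlation, and let each party release one column in $[-1,1]$. Consider the change in the expected product of the two released entries when $P$ is replaced by the product of its marginals. Its supremum over ε-private releases lies in
$$\left[\tfrac2\pi\arcsin\rho,\ \tfrac2\pi\arcsin\bigl(1-(1-\rho)^{\exp(3\varepsilon)}\bigr)\right],$$
whatever the alphabet sizes.

The upper bound follows as in [0017], using the tensorization inequality $|\operatorname{Cov}(f,g)|\le\sum_{S\neq\emptyset}\rho^{|S|}\|f^S\|_2\|g^S\|_2$ (Mossel, GAFA 2010, Section 2). For the lower bound, each party sums a centered function attaining the maximal correlation, adds Laplace noise, and releases the sign. The central limit theorem finishes the argument.

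**[0019] Second algorithm: universal mixing.** Now let party $j$ have a finite input alphabet $\Omega_j$ and a finite output alphabet $\Sigma_j$. The *pairwise marginals* of $P$ are the joint laws of the complete records of each two parties.

**Theorem 3.** *Fix the alphabets and $\alpha,\eta>0$. There is $\varepsilon_1>0$ such that every $(\varepsilon,\delta)$-private release with $\varepsilon,\delta\le\varepsilon_1$, for any $n$ and $k$, has the following properties. Both hold in total variation, simultaneously for all $P$ whose atoms are at least α.*

1. *$\tilde P$ is within η of a continuous function of the pairwise marginals of $P$.*
2. *For every $\varepsilon'>0$ and all sufficiently large $N$, one ε′-private mixing release on $N$ input rows has row law within η of $\tilde P$.*

*Proof.* Absorb the random row index into $B$. Given $B$, let $f_j(x)$ be the probability vector of party $j$'s output on input $x\in\Omega_j^n$. Then
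$$\tilde P(\sigma)=\mathbb E\prod_jf_j(D^j)(\sigma_j).$$
Changing one row changes each coordinate of $f_j$ by at most $e^\varepsilon-1+\delta$. So all influences are at most $(e^\varepsilon-1+\delta)^2$.

*Smoothing.* Let $P_j$ be party $j$'s marginal. Let $T_r$ keep each of its rows with probability $r$ and otherwise resample it from $P_j$. Since the atoms are at least α,
$$P=(1-\alpha)P''+\alpha\,P_j\times P_{-j}$$
for a distribution $P''$ with the same marginals $P_j$ and $P_{-j}$.

Thus $\mathbb E_P[uH]=\mathbb E_{P''}[(T_{1-\alpha}u)H]$ whenever $u$ depends on party $j$ alone and $H$ depends on the others. Replacing $f_j$ by $T_{1-\gamma}f_j$ therefore changes $\tilde P(\sigma)$ by at most
$$\sup_l(1-\alpha)^l\bigl(1-(1-\gamma)^l\bigr)\le\gamma/\alpha .$$

*Invariance.* Extend $f_j$ to vectors $z_i\in\mathbb R^{\Omega_j}$ by
$$F_j(z_1,\dots,z_n)=\sum_xf_j(x)\prod_iz_i(x_i).$$
Let $\xi_i^j$ be the indicator vector of party $j$'s $i$-th row, minus $P_j$. Then $T_{1-\gamma}f_j=F_j\bigl((P_j+(1-\gamma)\xi_i^j)_i\bigr)$.

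Let $\Pi_j$ be Euclidean projection onto the probability simplex of $\Sigma_j$. Let $(G_i^j)_j$ be i.i.d. centered Gaussian vectors with the covariance of $(\xi_i^j)_j$. Define
$$P^G(\sigma)=\mathbb E\prod_j\Pi_j\Bigl(F_j\bigl((P_j+(1-\gamma)G_i^j)_i\bigr)\Bigr)(\sigma_j).\tag{10}$$
Apply Lemma 2, for each $B$ and σ, to the Lipschitz function $\Psi(q)=\prod_j\Pi_j(q_j)(\sigma_j)$. Choosing first γ and then $\varepsilon_1$ small puts $\tilde P$ within $\eta/2$ of $P^G$.

The law $P^G$ depends only on the $P_j$ and the covariance, and does so continuously by dominated convergence. These quantities are determined continuously by the pairwise marginals. This proves part 1.

*Realization by mixing.* Party $j$ encodes its $N$ rows as indicator vectors. The shared matrix $A$ has one row of ones and $n$ rows of independent uniform signs. Let $U_0,\dots,U_n$ be the party's mixed rows, with Laplace noise of scale $2(n+1)/\varepsilon'$. The party computes
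$$\hat P_j=U_0/N,\qquad\hat G_i^j=\bigl(U_i-(\mathbf 1^\top U_i)\hat P_j\bigr)/\sqrt N,$$
and outputs a sample from $\Pi_j\bigl(F_j((\hat P_j+(1-\gamma)\hat G_i^j)_i)\bigr)$. This is ε′-private by Lemma 1.

Now $\hat P_j\to P_j$ in probability, and $\hat G_i^j=N^{-1/2}\sum_lA_{il}\xi_l^j+o_P(1)$. The central limit theorem gives joint convergence to the Gaussians in (10), also along any convergent sequence of distributions $P$. The post-processing is bounded and continuous for each $B$. By dominated convergence and compactness, the output law tends to $P^G$ uniformly in $P$. ∎

**[0020]** Theorem 1 concerns additive distortion. Another natural goal is to shrink all cross moments by one known factor.

In the bounded setting, let $c_m(\varepsilon)$ be the supremum of all $c\ge0$ with the following property. For every $\eta>0$, some ε-private release satisfies $|\tilde C_{ab}(P)-c\,C_{ab}(P)|\le\eta$ for all $P$ and all cross pairs.

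Let $K_m$ be the least constant such that, for every finite $m$-partite graph with real edge weights $a_e$,
$$\mathrm{SDP}:=\max_{\|u_v\|=1}\sum_{e=vv'}a_e\langle u_v,u_{v'}\rangle\ \le\ K_m\max_{s_v=\pm1}\sum_{e=vv'}a_es_vs_{v'}=:K_m\,\mathrm{OPT}.$$
Then $K_2$ is the real Grothendieck constant, and $K_m=\Theta(\log m)$ (Alon, Makarychev, Makarychev and Naor, 2006).

**Theorem 4.** *For every $\varepsilon>0$, mixing releases give $c_m(\varepsilon)\ge1/K_m$. Moreover $c_m(\varepsilon)\to1/K_m$ as $\varepsilon\to0$.*

*Proof.* For the lower bound, round and mix as in [0010], with a fixed number $k'$ of mixed rows. Normalize each noisy column to a unit vector in $\mathbb R^{k'}$. As $n\to\infty$ and then $k'\to\infty$, the inner product of columns $a$ and $b$ tends in probability to $C_{ab}(P)$, uniformly in $P$. Move each vector to the nearest point of a finite η-net $\mathcal N$ of the sphere.

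There are random signs $s(j,u)$, for $j\le m$ and $u\in\mathcal N$, such that
$$\mathbb E[s(j,u)s(l,u')]=\langle u,u'\rangle/K_m\qquad(j\ne l).$$
Otherwise, a hyperplane separating these numbers from the convex hull of the sign assignments would give weights with $\mathrm{SDP}>K_m\mathrm{OPT}$.

Include these signs in $B$. Party $j$ outputs $s(j,u)$ for an attribute whose net point is $u$. The error is at most $2\eta+o(1)$.

For the upper bound, fix $\eta>0$ and a release with factor $c$ and error at most η. Keep one attribute per party, set the others to zero, and round the outputs to signs without bias. For parties $j\neq l$ and $|\rho|\le1-\eta$, take uniform sign inputs with correlation ρ between $j$ and $l$, and all other signs independent. The atoms are at least $2^{-m}\eta$.

For ε small in terms of $m$ and η, formula (10) supplies functions $h_j:\mathbb R^n\to[-1,1]$, depending on $B$, with
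$$|\mathbb E[h_j(G)h_l(G')]-c\rho|\le2\eta .$$
Here $G,G'$ are standard Gaussian vectors with coordinatewise correlation ρ. The functions $h_j$ do not depend on the pair or on ρ, because every party's marginal is uniform.

Take any weighted $m$-partite graph with optimal unit vectors $u_v$. Using independent standard Gaussian vectors $g_i$ and scalars $g_{iv}$, assign to a vertex $v$ in part $j$ the value
$$h_j\Bigl(\bigl(\sqrt{1-\eta}\,\langle g_i,u_v\rangle+\sqrt\eta\,g_{iv}\bigr)_{i\le n}\Bigr).$$
By multilinearity, values in $[-1,1]$ cannot exceed OPT. Taking expectations gives
$$c(1-\eta)\,\mathrm{SDP}-2\eta\sum_e|a_e|\le\mathrm{OPT}.$$
Let $\varepsilon\to0$, then $\eta\to0$, and then optimize over graphs. ∎

**[0021] Learning stage.** Let $\mathcal P$ be a compact set of full-support distributions on finite alphabets. Let $\mathbf w:\mathcal P\to\mathbb R^d$ be a target parameter, and let $\hat P$ be the empirical distribution of $D^{\rm pub}$.

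Call $\mathbf w$ *plug-in learnable* if, for every $\eta>0$, there are finite output alphabets and a continuous learner $\mathcal L$ on their joint probability simplex with the following property. For every $\varepsilon>0$, some ε-private release, with $n$ as large as needed, satisfies
$$\mathbb E\|\mathcal L(\hat P)-\mathbf w(P)\|\le\eta\qquad\text{for all }P\in\mathcal P .$$
The learner is chosen before ε, so it cannot correct for the noise level. Ridge-regularized convex fits are examples of continuous learners.

**Theorem 5.** *A parameter is plug-in learnable if and only if it is a continuous function of the pairwise marginals on $\mathcal P$. Least squares with nonsingular feature second moments is plug-in learnable. Logistic regression is not, already for three parties and a class of two distributions.*

*Proof.* Suppose $\mathbf w$ is plug-in learnable. Approximate $\mathcal L$ uniformly within η by a polynomial of some degree $s$. Its value at $\hat P$ is the expectation of a fixed function of $s$ rows sampled from the table with replacement.

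Publishing those rows, with shared random indices, is a private release with alphabets $\Sigma_j^s$. Apply Theorem 3(1) to it with ε sufficiently small. Then $\mathbf w$ is within $3\eta$ of a continuous function of the pairwise marginals. Since η is arbitrary, $\mathbf w$ is such a function.

Conversely, encode each party's symbol by $\pm1$ indicators, and add a constant attribute equal to 1. The second moments of these signs determine the pairwise marginals by an affine map. Run sign mixing. By Theorem 1(2), applying $x\mapsto\sin(\pi x/2)$ to the released second moments recovers the true ones uniformly. Composing with a bounded continuous extension of the target function gives $\mathcal L$. This covers least squares, whose coefficient is a continuous function of second moments.

For logistic regression, let the parties hold $(x_1,x_2)$, $x_3$ and $(x_4,Y)$, where $Y$ is the label. Put $S=x_1+x_2+x_3+x_4$. Let $P_\pm$ have density
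$$1+\tfrac16YS\pm\tfrac16x_1x_2x_3x_4$$
with respect to the uniform measure on $\{-1,1\}^5$. These distributions have full support and identical pairwise marginals.

By symmetry and strict convexity, the logistic minimizers have the form $w_\pm(1,1,1,1)$. The stationarity condition $\mathbb E[S\tanh(wS/2)]=\mathbb E[YS]$ reads
$$\tfrac12\left(1\pm\tfrac16\right)\tanh2w+\left(1\mp\tfrac16\right)\tanh w=\tfrac23 .$$
A common solution would be positive and satisfy $\tanh2w=2\tanh w$, which is impossible. Hence $w_+\ne w_-$. ∎

**[0022]** Recent work on vertically partitioned data studies estimation rates when an analyst decodes the messages. Chakraborty, Auddy and Cai (NeurIPS 2025) treat correlation, and Auddy, Cai and Chakraborty (arXiv:2612.06230) treat linear regression. McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan (FOCS 2010) proved lower bounds for two-party protocols. Those results concern errors that vanish relative to the sample size. The distortions studied here persist at every sample size.

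**[0023]** Without privacy, Witsenhausen (1975) showed that the best correlation between balanced bits extracted without communication lies between $\frac2\pi\arcsin\rho$ and the maximal correlation ρ. Theorem 1 shows that, for uniform sign sources, privacy with ε ≤ 1/2 makes the lower bound exact.

The Gaussian inequality underlying Theorem 2 is due to Borell (1985). The Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz transfers it to the cube with an error term. Eldan, Mikulincer and Raghavendra (arXiv:2208.06508) made that error polynomial in the largest influence. Yu (arXiv:2608.29703) obtained a quadratic error term in the level-one $2/\pi$ theorem. Theorem 2(1) has no error term, at any mean or correlation.

**[0024]** Several ideas in the proofs come from earlier work.

- Deriving noise stability from level-one bounds along a martingale is the approach of Eldan (2015) and of Eldan, Mikulincer and Raghavendra. Lemma 5 uses random restrictions in place of their diffusions.
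- The induction in [0016] is modeled on Bobkov (1997).
- Measuring level-one coefficients by entropy follows Impagliazzo, Moore and Russell (2014). The convexity bound on a product of characteristic functions follows Haagerup (1981) and Ball (1986).
- Step 1 of Lemma 4 uses the extremality of randomized response (Kairouz, Oh and Viswanath, 2015).
- Theorem 3 follows the rounding paradigm of Raghavendra (2008) and the Gaussian reduction for non-interactive simulation of Ghazi, Kamath and Sudan (2016).
- The rounding and duality in Theorem 4 follow Raghavendra and Steurer (2009). See also Naor and Regev (2014).

The main new step is Lemma 4. It converts privacy into enough Gaussian variance to absorb the entire discretization error.

**[0025]** In conclusion, random mixing is exactly optimal for the bias problem of Theorem 1, and universal in the high-privacy limit of Theorem 3. Several questions are not settled here. The largest ε for which Theorem 1(1) holds lies between 1/2 and 2.19. Exactness at fixed ε is not proved for general sources or for Theorem 4. Theorem 5 does not cover learners that are discontinuous or tuned to ε. No optimality is claimed for the sample sizes that the mixing releases require.

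## WHAT IS CLAIMED IS:

1. Every ½-private function on the uniform discrete cube satisfies Borell's noise stability inequality with no error term.

2. For bounded concatenated releases with pure privacy $0<\varepsilon\le1/2$, the optimal worst-case bias of cross-party second moments is $0.2105\ldots$, and sign mixing approaches it.

3. For fixed finite alphabets and probabilities bounded below, the row law of any release with sufficiently small ε and δ is approximated by that of a mixing release, at any desired privacy level and with sufficiently many input rows.

4. For bounded releases by $m$ parties, the best common factor preserving cross moments tends to $1/K_m$ as $\varepsilon\to0$.

5. On compact classes of finite full-support distributions, the plug-in learnable parameters of [0021] are exactly the continuous functions of the pairwise marginals. With three parties, logistic regression need not be among them.
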